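# Negatives Obey the Chain Rule: A Short Analysis of Sampling from Streams of Signed Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, Cormode and Duffield extended adaptive Sample and Hold, with a cache of $k$ keys, to streams of signed real updates in which values are clipped at zero. Their main result is that, on any stream fixed in advance, the estimates are unbiased and, when $k\ge2$, uncorrelated. Their proof matches decrements with earlier increments and couples executions on two different streams.

We give a short, self-contained proof by a single induction. If a key has count $c$, threshold $\tau$ and true value $v$, we show that $g(c)+\tau g'(c)$ has mean $g(v)$ for every nonnegative, nondecreasing, continuous and piecewise $C^1$ function $g$. These means multiply over any set of at most $k$ keys. An update of either sign preserves the claim by the chain rule, and an ejection preserves it by the fundamental theorem of calculus.

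**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic Algorithms

**Keywords:** sample and hold, signed updates, unbiased estimation

## 1. INTRODUCTION

A small sample can stand in for a large table of account balances or queue occupancies, provided that it follows the table as entries rise and fall. Two guarantees make such a sample useful for subset-sum queries. Each key's estimate should have the correct mean, and different estimates should be uncorrelated, so that their variances add. Cohen, Cormode and Duffield [2] obtained both with a cache of bounded size. This paper gives a simpler proof of these guarantees for the same algorithm.

**Streaming Model.** Write $[y]^+=\max\{y,0\}$. Each key $i$ has a value $v_i$ that starts at zero. An update $(i,\Delta)$, with $\Delta\in\mathbb R$, performs

$$v_i\leftarrow[v_i+\Delta]^+ .$$

As in [2], the stream is an arbitrary finite sequence of updates that does not depend on the algorithm's random choices.

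### 1.1 Prior Work on Sample and Hold

Sample and Hold (SH) and its adaptive, bounded-cache version (aSH) go back to Gibbons and Matias [9] and Estan and Varghese [7]. Unbiased estimators for aSH under increments were given by Cohen *et al.* [3]. Ting [10] explains unbiasedness in this setting very simply: an increment adds the same amount to the value and to the estimate, and shrinking the cache preserves expectations.

**Negative updates.** That argument does not cover decrements. A key with count $1$ and threshold $10$ has estimate $11$, and a decrement of $1$ sends this estimate to $0$. Gemulla *et al.* [8] handled signed unit updates at a fixed sampling rate. For real updates and a bounded cache, the proof in [2, Section 3.4] splits updates into pieces and pairs negative pieces with positive ones. It then tracks the point at which each key entered the cache, and couples the execution with one in which a pair is omitted. We know of no other proof for this algorithm. Recently, Cohen, Gribelyuk, Nelson and Stemmer [4], in work on adaptive adversaries, described SH by independent exponential entry thresholds. That description concerns a fixed sampling threshold, with increments and resets.

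**Ideas used here.** The estimator $g(c)+\tau g'(c)$ is due to Cohen [1, Theorem 5.3], who derived it for streams of positive updates. The integral (4) below is her calculation. To handle a random threshold, we fix the random draws of the other keys. This device is standard for priority and bottom-$k$ sampling [6, 5, 11], where it also gives product formulas, and it is used in [2, Lemmas 3.2 and 3.4].

### 1.2 Our Results

Our observation is that *Cohen's family of estimators is closed under signed updates*. Applying one member after an update is the same as applying another member before it. The whole family therefore supports an induction that the ordinary estimate $c+\tau$ does not support alone. The proof has two parts.

- **Signed weighted updates.** (Section 2) One deterministic identity handles increments, decrements, admissions and deletions. It replaces the splitting, pairing and coupling in [2].

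- **aSH with signed weighted updates.** (Section 3) Ejection preserves the expected product of the estimators of up to $k$ distinct keys. Induction then gives Theorem 3.3, which contains unbiasedness for all $k\ge1$ and zero covariance for all $k\ge2$ [2, Theorems 3.3 and 3.5]. The condition $k\ge2$, left implicit in [2], is necessary.

The proof is complete at the end of Section 3.2 and relies on no result from the cited papers. Two further choices of $g$ then give the variance estimator and the distribution of the fixed-threshold counter [2, Theorem 2.1].

## 2. SIGNED WEIGHTED UPDATES

A cached key has a *state* $s=(c,\tau)$, consisting of a count $c>0$ and a threshold $\tau\ge0$. Every other key has the *empty* state $(0,0)$. In both cases the estimate of the key's value is $\hat v=c+\tau$. Let $\langle c,\tau\rangle$ denote $(c,\tau)$ if $c>0$, and the empty state otherwise.

On an update of $\Delta$, the algorithm of [2] first changes the key's state to

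$$A_\Delta(c,\tau)=\langle c+\Delta,\tau\rangle. \tag{1}$$

Thus a cached key is dropped if its count is no longer positive, and an uncached key enters with state $(\Delta,0)$ if $\Delta>0$.

A *test function* is a continuous, nondecreasing, piecewise $C^1$ function $g:[0,\infty)\to[0,\infty)$. We write $g'$ for its **left** derivative, with $g'(0)=0$, and define

$$\hat g(c,\tau)=g(c)+\tau g'(c). \tag{2}$$

The choice $g(y)=y$ gives $\hat v$. Since $\hat g\ge0$, we may condition and take iterated expectations freely.

**LEMMA 2.1.** *Let $g$ be a test function and $\Delta\in\mathbb R$. Then $h(y)=g([y+\Delta]^+)$ is a test function, and for every state $s$,*

$$\hat g(A_\Delta s)=\hat h(s).$$

PROOF. The function $h$ is a translate of $g$, possibly preceded by a constant piece, so it is a test function. Let $s=(c,\tau)$.

- If $s$ is empty, both sides equal $g([\Delta]^+)$.
- If $c>0$ and $c+\Delta>0$, both sides equal $g(c+\Delta)+\tau g'(c+\Delta)$.
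- If $c>0$ and $c+\Delta\le0$, then $h$ is constant on $[0,c]$, and both sides equal $g(0)$. □

This is the chain rule. The map $y\mapsto[y+\Delta]^+$ moves $c$ as a point and $\tau$ as a tangent vector, just as in forward-mode differentiation. Deleting a key discards its threshold because the slope of the map there is zero.

## 3. ASH WITH SIGNED WEIGHTED UPDATES

### 3.1 Raising the threshold of one key

Let $u$ be uniform on $(0,1)$, and let $x$ be an independent exponential variable of mean $1$. The rule of [2] for raising a threshold to at least $t>0$ is

$$R_t(c,\tau)=\begin{cases}(c,\max\{\tau,t\})&\text{if } tu\le\tau,\\[2pt] \langle c-tx,\;t\rangle&\text{if } tu>\tau.\end{cases} \tag{3}$$

An empty state stays empty. A cached key survives when $t<T$ and is dropped when $t>T$, where $T=\max\{\tau/u,\;c/x\}$.

**LEMMA 3.1.** *For every test function $g$, fixed state $s$ and fixed $t>0$,*

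$$\mathsf E[\hat g(R_ts)]=\hat g(s).$$

PROOF. Subtracting a constant, we may assume $g(0)=0$, so that the empty state contributes nothing. Let $s=(c,\tau)$. If $t\le\tau$, then $R_ts=s$. Otherwise the first branch of (3) has probability $\tau/t$. Conditional on the second branch, the expectation is

$$\int_0^c\bigl(g(y)+tg'(y)\bigr)\,\frac{e^{(y-c)/t}}{t}\,dy=\Bigl[g(y)\,e^{(y-c)/t}\Bigr]_0^c=g(c). \tag{4}$$

Hence

$$\mathsf E[\hat g(R_ts)]=\frac\tau t\bigl(g(c)+tg'(c)\bigr)+\Bigl(1-\frac\tau t\Bigr)g(c)=g(c)+\tau g'(c).\qquad\square$$

### 3.2 Keeping at most $k$ keys

Algorithm 1 is Algorithm 3 of [2] in our notation, with $x_i$ in place of their $-\log z_i$. The cache $S$ is the set of keys whose state $s_i=(c_i,\tau_i)$ is nonempty. Initially $S=\emptyset$.

**Algorithm 1** aSH with signed weighted updates [2]

```
1: procedure UPDATE(j, Δ)
2:     s_j ← A_Δ(s_j)
3:     if |S| = k+1 then EJECTONE

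4: procedure EJECTONE
5:     for i ∈ S do
6:         draw fresh, independent u_i and x_i
7:         T_i ← max{τ_i/u_i, c_i/x_i}
8:     τ* ← min{T_i : i ∈ S}
9:     for i ∈ S do
10:        if T_i = τ* then s_i ← (0,0)
11:        else s_i ← R_τ*(s_i), using u_i and x_i
```

Given the states, the $T_i$ are independent, positive, finite and have no atoms. Ties therefore have probability zero, and we ignore them.

**LEMMA 3.2.** *Fix states $(s_i)$ with $|S|=k+1$, and let $(\tilde s_i)$ be the states after* EJECTONE. *For any set $J$ of at most $k$ keys and any test functions $g_i$,*

$$\mathsf E\prod_{i\in J}\hat g_i(\tilde s_i)=\prod_{i\in J}\hat g_i(s_i).$$

PROOF. Write $g_i=g_i(0)+(g_i-g_i(0))$ and expand both products over the subsets of $J$. This reduces the claim to the case in which every $g_i(0)=0$. A product then vanishes if any of its keys is uncached, so we may also assume $J\subseteq S$.

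Since $|J|\le k$, the set $S\setminus J$ is nonempty. Condition on the draws of its keys, which fixes $t=\min_{i\in S\setminus J}T_i$. We claim that

$$\prod_{i\in J}\hat g_i(\tilde s_i)=\prod_{i\in J}\hat g_i(R_ts_i), \tag{5}$$

where $R_ts_i$ uses $u_i$ and $x_i$. If $T_i>t$ for all $i\in J$, then $\tau^*=t$ and the factors agree. Otherwise the ejected key $i$ lies in $J$ and has $T_i<t$. Then $\tilde s_i$ and $R_ts_i$ are both empty, and both sides vanish.

Under the conditioning, the factors on the right of (5) are independent. By Lemma 3.1, their means are $\hat g_i(s_i)$. □

**THEOREM 3.3.** *Run Algorithm 1 with $k\ge1$ on any fixed stream. After each update, for every set $J$ of at most $k$ keys and all test functions $g_i$,*

$$\mathsf E\prod_{i\in J}\hat g_i(s_i)=\prod_{i\in J}g_i(v_i). \tag{6}$$

*In particular:*

*(i) $\mathsf E[\hat v_i]=v_i$ for every key $i$.*

*(ii) If $k\ge2$, then $\mathsf{Cov}[\hat v_i,\hat v_j]=0$ for all $i\ne j$.*

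PROOF. We prove (6) by induction on the length of the stream, for all test functions at once. Initially both sides equal $\prod_{i\in J}g_i(0)$.

Suppose that (6) holds for the states $s_i$ and values $v_i$, and that the next update is $(j,\Delta)$. Let $\bar s_i$ be the states after line 2 and $\tilde s_i$ those after line 3. For $i\in J$, put $h_i(y)=g_i([y+\Delta]^+)$ if $i=j$, and $h_i=g_i$ otherwise. Then

$$\mathsf E\prod_{i\in J}\hat g_i(\tilde s_i)=\mathsf E\prod_{i\in J}\hat g_i(\bar s_i)=\mathsf E\prod_{i\in J}\hat h_i(s_i)=\prod_{i\in J}h_i(v_i).$$

For the first equality, condition on all the $\bar s_i$: either line 3 does nothing or Lemma 3.2 applies. The second equality is Lemma 2.1, and the third is the induction hypothesis. Since $h_i(v_i)$ is $g_i$ evaluated at the new value of key $i$, this proves (6).

Taking $g_i(y)=y$ with $|J|=1$ gives (i). With $|J|=2$ it gives $\mathsf E[\hat v_i\hat v_j]=v_iv_j$, and hence (ii). □

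The bound $|J|\le k$ is best possible. Among any $k+1$ keys with positive values, at least one is uncached, so the product of their estimates is always zero. In particular, (ii) fails for $k=1$.

### 3.3 Estimating the variance

The variance estimator of [2] comes from the test function $y^2$.

**COROLLARY 3.4.** *In the setting of Theorem 3.3, $\mathsf{Var}[\hat v_i]=\mathsf E[\tau_i^2]$. If $k\ge2$, then for every fixed set $P$ of keys,*

$$\mathsf{Var}\Bigl[\sum_{i\in P}\hat v_i\Bigr]=\mathsf E\Bigl[\sum_{i\in P\cap S}\tau_i^2\Bigr].$$

*Both identities are understood in $[0,\infty]$.*

PROOF. For $g(y)=y^2$ we have $\hat v_i^2=\hat g(s_i)+\tau_i^2$. By (6), $\mathsf E[\hat v_i^2]=v_i^2+\mathsf E[\tau_i^2]$, which gives the first identity. The second follows from Theorem 3.3(ii), since $\tau_i=0$ outside $S$. □

### 3.4 SH with a fixed threshold

SH with a fixed threshold $t>0$ [2, Algorithm 1] places no bound on the cache. A cached key has state $(c,t)$ and is updated by (1). An uncached key receiving $\Delta$ enters with count $\Delta-tx$, for a fresh $x$, if this is positive. In both cases the step is $s\leftarrow R_t(A_\Delta s)$.

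**COROLLARY 3.5** ([2, Theorem 2.1]). *Under SH with threshold $t$ on a fixed stream, the count of a key with value $v$ is distributed as $[v-tx]^+$, where $x$ is exponential with mean $1$.*

PROOF. The induction of Theorem 3.3 for one key, with Lemma 3.1 in place of Lemma 3.2, gives $\mathsf E[\hat g(s)]=g(v)$ for every test function $g$. For $a\ge0$, take $g(y)=1-e^{-[y-a]^+/t}$. On the states of SH, $\hat g$ is the indicator of $c>a$. Hence

$$\Pr[c>a]=1-e^{-[v-a]^+/t}=\Pr\bigl[[v-tx]^+>a\bigr].\qquad\square$$

## 4. CONCLUDING REMARKS

With a bounded cache, the distribution of the state depends on more than the current values. For example, when $k=1$, the stream $(i,1),(j,1),(j,-1)$ leaves the cache empty with probability $1/2$. The stream $(i,1)$ produces the same values and never leaves it empty. The expectations in (6) do depend only on the current values, which is why the proof never has to examine the history of the stream.

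The argument also applies to updates $v_i\leftarrow[\alpha v_i+\Delta]^+$ with $\alpha\ge0$. Replace (1) by $\langle\alpha c+\Delta,\alpha\tau\rangle$. Lemma 2.1 then holds with $h(y)=g([\alpha y+\Delta]^+)$, by the same three cases, and the rest of the proof of Theorem 3.3 is unchanged. This includes multiplicative decay and, for $\alpha=0$, the overwrite streams raised in [2, Section 5].

## 5. REFERENCES

[1] E. Cohen. Stream sampling for frequency cap statistics. In *ACM KDD*, 2015. arXiv:1502.05955, whose theorem numbering we use.

[2] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *ACM SIGMETRICS*, 2012.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *ACM PODS*, 2007.

[4] E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

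[5] E. Cohen and H. Kaplan. Tighter estimation using bottom-k sketches. In *VLDB*, 2008.

[6] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

[7] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *ACM SIGCOMM*, 2002.

[8] R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *ACM PODS*, pages 93–102, 2007.

[9] P. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *ACM SIGMOD*, 1998.

[10] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *ACM SIGMOD*, 2018. arXiv:1709.04048.

[11] D. Ting. Adaptive threshold sampling. In *ACM SIGMOD*, 2022. arXiv:1708.04970.
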